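# Parallel In-Place Scan and Filter with Few Scratch Writes: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Scan and stable filter take linear time and constant space sequentially, and linear work and logarithmic span in parallel. We determine how much shared memory a parallel algorithm must write and read back to stay work-efficient. Call a write to the array or the heap a *scratch write* if its value is read later. Consider a fork-join algorithm with no races on its stack, span and stack space at most $D\ge\log n$, and at most $X<n$ scratch writes. We prove that it needs
$$\Omega\left(n+\frac{n\log(n/(X+1))}{\log D}\right)$$
work to compute the prefix sums of $n$ bits. The same bound holds for stably filtering $n$ opaque elements, which can only be copied and tested. The algorithm may be randomized and adaptive, and its local computation is unrestricted. For $\log^3n\le D\le n$, we give deterministic in-place algorithms that match the bound.

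This limits how far two results of Gu, Obeya, and Shun can be improved in this model. Their work-efficient in-place scan reads back values that it stores in the array, and every linear-work scan with polylogarithmic span and stack space must read back $n/\mathrm{polylog}(n)$ written values. For $k\ge\log n$, the $O(n\log n/\log k)$ work of their $k$-way filter is optimal for opaque elements, given span and stack space $k^{O(1)}$ and $O(n^{1-\epsilon})$ scratch writes.

## 1 Introduction

Memory capacity often decides which inputs a multicore machine can process, and this has motivated the study of parallel in-place (PIP) algorithms. Gu, Obeya, and Shun [8] introduced two fork-join models for them. A *strong PIP* algorithm has polylogarithmic span, uses $O(\log n)$ words of stack when run sequentially, and has no heap. A *relaxed PIP* algorithm may also use $O(n^{1-\epsilon})$ words of heap, and may have span $n^{\epsilon}\,\mathrm{polylog}(n)$.

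Two basic primitives fare differently in their paper. Their strong PIP scan takes $O(n)$ work and $O(\log n)$ span, and it stores partial sums in the input array. Their filter without a heap is a $k$-way divide-and-conquer algorithm with $O(n\log n/\log k)$ work and $O(k\log^2n/\log k)$ span. It is work-efficient only when its span is polynomial.

Other work-efficient PIP algorithms also borrow memory from the array. Kuszmaul and Westover [11] encode prefix sums in the order of the elements to compute an unstable partition. Hutton and Melrod [10] develop such encodings for merging and random permutation. The sequential loops for scan and filter need nothing of this kind, since they never read what they write. It is therefore natural to ask whether a better fork-join algorithm could keep its bookkeeping on the stack, or in the heap that the relaxed model provides.

The main contribution of this paper is a negative answer, with a tight trade-off. Table 1 summarizes the results. The lower bound assumes that the stack is free of races, but it allows races and test-and-set on the array and the heap. For filter, it also assumes that the elements are opaque. It does not rule out a linear-work strong PIP filter that encodes information in the array.

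| Problem | Work | Span and stack | Scratch writes | Source |
|---|---|---|---|---|
| Scan | $O(n)$ | $O(\log n)$ | $\Theta(n)$ | [8] |
| Filter | $O(n\log n/\log k)$ | $O(k\log^2 n)$ | $0$ | [8], with chunk sizes kept on the stack |
| Both | $\Omega\big(n+n\log_D\frac{n}{X+1}\big)$ | $D\ge\log n$ | $X$ | Theorem 4.1 |
| Both | $O\big(n+n\log_D\frac{n}{X+1}\big)$ | $\log^3 n\le D\le n$ | $X$ | Theorem 5.1 |

*Table 1. Bounds for algorithms without stack races. Filter is stable and has opaque elements.*

For example, with polylogarithmic span and stack space and $O(n^{1-\epsilon})$ scratch writes, the optimal work for both problems is $\Theta(n\log n/\log\log n)$. For scan, this includes the usual setting of time-space trade-offs, with a read-only input and a write-only output. To our knowledge, no superlinear work bound was known for either problem in this setting.

The technical highlight is a *replay* argument, given in Section 4. If the work is small, then there is a task size at which the fork-join structure carries little information. Given short advice, we can then rerun enough of the computation to learn many prefix sums, without looking at many of the bits that they depend on. This would predict a random walk too well. Section 5 presents the matching algorithms.

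## 2 Preliminaries

**Work-span model.** We use binary fork-join parallelism [4, 8], with words of $\Theta(\log n)$ bits. A thread can fork two children, and it resumes with a join step when both have ended. Program order, forks, and joins define a partial order on the steps. Incomparable steps are *parallel*. The *time* of a step is the length of the longest chain that ends in it. The *work* is the number of steps, and the *span* is the largest time. We assume throughout that $n$ is sufficiently large.

**Stack and shared memory.** A stack frame is visible to the thread that allocates it and to that thread's descendants. The *stack space* is the largest total size, in words, of the frames of a thread and its ancestors. For a race-free algorithm this is the sequential stack space of [8]. An algorithm has *no stack races* if two parallel steps access the same stack word only when both read it.

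All other memory is *shared*. It consists of the input array, the output array, and the heap, and it supports read, write, and test-and-set. The two arrays may coincide. Shared cells outside the input initially hold zero. We regard a successful test-and-set as a write.

An algorithm's guarantees must hold under every schedule, and we analyze only the *lock-step* schedule. It runs the steps in order of time. Within one time unit it performs all reads, then all test-and-sets, and then all writes, each from left to right in the fork tree.

**Problem definitions.** Both problems have an input $x\in\{0,1\}^n$. An index $j$ is *kept* if $x_j=1$, and we write $\mathrm{rank}(j)=x_1+\dots+x_j$.

In *scan*, input cell $j$ holds $x_j$, and output cell $j$ must end with $x_1+\dots+x_{j-1}$.

In *stable filter*, input cell $j$ holds element $j$, whose *flag* (predicate value) is $x_j$. Each kept element $j$ must end in output cell $\mathrm{rank}(j)$. The elements are *opaque*: reading a cell that holds an element returns only its flag. Elements move by a *copy* instruction, which loads one cell and stores its content in another without revealing it. In the lock-step schedule, the load happens with the reads and the store with the writes. Temporaries that hold elements count as shared cells.

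For the lower bound, we give a filter algorithm two additional powers. It may use any number of shared cells to hold elements. It may also *query* $x_i$ at any time, as if the flags were in a separate read-only array.

## 3 A Model for Scratch Memory

### 3.1 Scratch Writes

**Definition 3.1.** A write or copy into a shared cell is a *scratch write* if the cell is read afterwards, before it is next overwritten. Every successful test-and-set also counts as a scratch write. Copying out of a cell does not count as reading it.

Thus, reading the original input is free of this charge, however often it is done. So are using words on the stack and moving elements without testing them again. Storing a partial sum for later use is charged, and so is testing an element after it has been moved.

In the lock-step schedule, a cell receives at most two scratch writes per time unit. A heap of $S$ words therefore accounts for at most $2SD$ scratch writes when the span is $D$. Strong PIP algorithms for scan have no heap, so all of their scratch writes go to the array.

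### 3.2 Relationship to Previous Work

**Prefix sums.** Snir [15] proved a size-depth trade-off for prefix circuits, and Bilardi and Preparata [3] proved size-time trade-offs for Boolean networks. Pătraşcu and Viola [13] showed that a static data structure that answers each prefix-sum query with $q$ probes needs $n/(\log n)^{O(q)}$ redundant bits. Our trade-off has a similar shape. However, our algorithms produce all answers together and share work through the stack, whose total size over all threads is not limited.

**Parallel models.** Goodrich, Jacob, and Sitchinava [6] proved a superlogarithmic span bound for implementing butterfly networks in the fork-join model without atomics. Goodrich and Sridhar [7] give linear-work, logarithmic-span packing on a synchronous PRAM with constant memory per processor. Their $n$ processors all hold private data while they communicate. Without stack races, parallel fork-join threads can communicate only through shared memory.

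**Techniques.** We use several known ideas. Summing costs over scales is familiar from Pătraşcu and Demaine [12]. The random choice in Lemma 4.3 is a variant of the deletion argument for Hansel's lemma [9]. The union bound over advice strings follows Borodin and Cook [5]. Finding input bits that an adaptive computation does not inspect is central to the work of Ajtai [1] and Beame et al. [2].

## 4 The Lower Bound

**Theorem 4.1.** *Let $D\ge\log n$ and $0\le X<n$. Consider a randomized algorithm without stack races for scan on $n$ bits, or for stable filter on $n$ opaque elements. Suppose that on every input, with probability at least $1/2$, it is correct and has work at most $W$, span at most $D$, stack space at most $D$, and at most $X$ scratch writes. Then*
$$W=\Omega\left(n+\frac{n\log(n/(X+1))}{\log D}\right).$$

The high-level idea is to cut the execution into tasks at many different scales. As the scale grows, the accesses to an index can merge into fewer tasks, and the tasks containing them can last longer. Both changes are limited by the work. If the work is small, then at some scale neither change is large for most indices.

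At that scale, the initial states of the tasks form a short advice string. We replay the tasks from these states while hiding a sparse set of input bits. The shape of the computation may depend on the hidden bits, so the replay needs a rule for keeping a bit hidden that does not look at the bit. We give such a rule and show that the replay still finds many ranks.

### 4.1 Setup

**States.** The *name* of a step is its time together with the sequence of left and right choices that leads to its thread. Two steps with the same sequence are comparable, so names are unique. We address an element temporary by the name of the step that allocates it and an offset.

The *state* of a thread consists of its registers, its own and its ancestors' frames, and the name of its next step. Let $\Delta=CD^2$, where the constant $C\ge10^4$ is large enough that every state, word, and address fits in $\Delta$ bits.

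Since there are no stack races, the state after a join is determined by the state at the fork and the final states of the two children. Index the random bits by step names, and fix them so that all guarantees hold on at least half of the inputs. The behavior of a thread and its descendants is now determined by its initial state and the values returned by their shared-memory instructions and queries.

Call an input *good* if the guarantees hold on it and it has at least $n/3$ kept indices. At least a quarter of all inputs are good.

**Threads.** We identify a thread with the set of steps executed by it and its descendants. Its *interval* is the set of times from its first step to its last, and $\mathrm{len}(v)\le\Delta$ is the size of the interval of $v$. Two threads are nested or disjoint. We repeatedly use the following property:

> $(*)$ If a step outside a thread $v$ precedes (follows) some step of $v$, then it precedes (follows) every step of $v$.

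In particular, two disjoint threads that end at the same time are entirely parallel.

**Accesses.** A *query of $i$* is an explicit query of $x_i$, or a read of input cell $i$ before that cell has been written.

For filter, the *trail* of a kept index $j$ is the sequence of copies that carries element $j$ to its final cell. It is found by tracing the final content of that cell backwards. For scan, the trail of $j$ is the last write to output cell $j$. Such a write exists for all but at most one kept index, because kept indices have distinct outputs and their output cells have the same initial content.

For a kept index $i$, let $\mathrm{acc}(i)$ consist of the queries of $i$ and the steps of its trail. These sets are disjoint, so their sizes sum to at most $W$.

**Parameters.** On all but an $o(1)$ fraction of the inputs, $\Omega(n)$ output cells must change. Hence $W=\Omega(n)$. Define
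$$c=\max(1,W/n),\qquad K=\left\lfloor\frac{\log(n/(X+1))}{40\log\Delta}\right\rfloor,\qquad L=\left\lfloor\frac{K-1}{2}\right\rfloor .$$
It suffices to prove that $L<48c$, so **assume for a contradiction that $L\ge48c$.** Then $c\le L\le\Delta$ and $W\le\Delta n$. For each *scale* $1\le s\le K$, let
$$B_s=\Delta^{40s}\le n/(X+1).$$

### 4.2 Choosing a Scale

Fix a good input. An *$s$-task* is a maximal thread with at most $B_s$ steps. The $s$-tasks are disjoint, and for $s<K$ each lies in an $(s+1)$-task.

**Lemma 4.2.** *At most $\Delta^2n/B_s$ steps lie outside all $s$-tasks, and there are at most $2\Delta^2n/B_s$ $s$-tasks.*

*Proof.* Call a thread *heavy* if it has more than $B_s$ steps. The minimal heavy threads are disjoint, so there are at most $\Delta n/B_s$ of them. A step outside all tasks is executed by a heavy thread itself, and every heavy thread contains a minimal one. The steps that a minimal heavy thread and its ancestors execute themselves form a chain, so there are at most $\Delta$ of them. This proves the first bound. Unless the root is the only task, each task is created by a fork among these steps, which proves the second. ∎

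Given an even $s\le2L$, we call the tasks at scales $s-1$, $s$, and $s+1$ *fine*, *medium*, and *coarse*. A *twin* of a fine task is another fine task that lies in the same medium task and ends at the same time. A fine task is parallel to its twins.

**Lemma 4.3.** *For every good input, there are an even $s\le2L$, a time $\theta_U$ for each coarse task $U$, and a set $\Sigma$ of at least $n/(4\Delta)$ kept indices such that every $i\in\Sigma$ satisfies the following.*

1. *We have $|\mathrm{acc}(i)|\le\Delta^2$, and every step of $\mathrm{acc}(i)$ lies in a $1$-task. For scan, output cell $i$ is written.*
2. *Each coarse task contains at most one fine task that meets $\mathrm{acc}(i)$.*
3. *Every fine task that meets $\mathrm{acc}(i)$ has a twin.*
4. *If a fine task $u$ in a coarse task $U$ meets $\mathrm{acc}(i)$, then $\theta_U$ lies in the interval of $u$.*

*Proof.* Let $Z$ be the set of kept indices that satisfy (1). By $W\le\Delta n$ and Lemma 4.2,
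$$|Z|\ge n/3-n/\Delta-\Delta^2n/B_1-1\ge n/3-3n/\Delta .$$
For $i\in Z$, let $d_s(i)$ be the number of $s$-tasks that meet $\mathrm{acc}(i)$. Writing $u_s(a)$ for the $s$-task that contains step $a$, define
$$\Phi_s(i)=\sum_{a\in\mathrm{acc}(i)}\log_\Delta\mathrm{len}(u_s(a)).$$
Both quantities lie between $0$ and $|\mathrm{acc}(i)|$. As $s$ grows, $\Phi_s(i)$ does not decrease and $d_s(i)$ does not increase. Hence $\sum_{i\in Z}(\Phi_s(i)-d_s(i))$ grows by at most $2cn$ in total. For some even $s\le2L$, it grows by at most $2cn/L\le n/24$ from scale $s-1$ to scale $s+1$. Fix this $s$.

Discard the at most $n/24$ indices whose own term grows by at least $1$. Every remaining $i$ has $d_{s-1}(i)=d_{s+1}(i)$, which is (2). It also has $\Phi_{s+1}(i)-\Phi_{s-1}(i)<1$, that is,
$$\prod_{a\in\mathrm{acc}(i)}\frac{\mathrm{len}(u_{s-1}(a))}{\mathrm{len}(u_{s+1}(a))}>\frac1\Delta. \tag{A}$$

A medium task contains at most one fine task without a twin for each ending time. By Lemma 4.2, the fine tasks without twins have at most $\Delta B_{s-1}\cdot2\Delta^2n/B_s\le n/\Delta$ steps in total. Discard the indices with an access among these steps. At least $7n/24-4n/\Delta\ge n/4$ indices remain, and they satisfy (1)–(3).

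Choose each $\theta_U$ independently and uniformly from the interval of $U$. By (2), a remaining index $i$ satisfies (4) with probability $\prod_u\mathrm{len}(u)/\mathrm{len}(U)$, where $u$ ranges over the fine tasks that meet $\mathrm{acc}(i)$ and $U$ is the coarse task containing $u$. Each of these factors occurs in (A), and all factors in (A) are at most $1$. The probability therefore exceeds $1/\Delta$, and some choice of the times leaves at least $n/(4\Delta)$ indices. ∎

### 4.3 The Replay

Fix an even $s\le2L$, and let $B=B_s$ and $\ell=\Delta^6B$. Cover $\{1,\dots,n\}$ by $m=\lceil n/\ell\rceil\le2n/\ell$ disjoint *segments* of $\ell$ consecutive integers. A *sample* $I$ contains one independent uniformly random position from each segment, where a position greater than $n$ is dropped.

**Advice.** An *advice string* consists of two lists. The first lists threads, each given by an initial state and a time $\theta$. The second lists writes, each given by a step name, an address, and the value that a read of the cell would return.

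The *true advice* for a good input lists its coarse tasks, with the times from Lemma 4.3, and all of its scratch writes. It has at most $2\Delta^2n/B_{s+1}+X\le3\Delta^2n/B_{s+1}$ records, each of at most $4\Delta$ bits. Let $\mathcal A_s$ be the set of all advice strings with at most this many records. Then
$$\log_2|\mathcal A_s|\le\frac{\Delta^4n}{B_{s+1}}=\frac{n}{\Delta^{36}B}. \tag{B}$$

**Procedure.** The replay receives an advice string and a sample $I$, and it may examine bits of $x$. It maintains a set $H$ of *hidden* indices. Initially $H=I$, and it examines every bit outside $I$.

1. Run each listed thread $U$ separately from its initial state. Execute every step of time at most $\Delta$ whose predecessors in $U$ have been executed, except for queries of hidden indices. Such a query is *blocked*.
2. Answer a read at time $t$ with the last listed write to that cell before time $t$. If there is none, return the cell's initial content; for an input cell, this is a query. A test-and-set succeeds exactly when its name is listed.
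3. Call a blocked query in $U$ *safe* if it lies in a thread $v\subseteq U$ that has at most $B$ executed steps, one of which has time at least $\theta_U$.
4. While some blocked query is not safe, take the first one, remove its index from $H$, examine that bit, and resume running the threads as far as possible.

With false advice, a thread may reach a state in which the algorithm is undefined, and then we stop it. With the true advice, every executed step is a step of the real execution and receives the same answer. Indeed, if a cell is read after being written, then the last write before the read is a scratch write and is listed.

**Guesses.** When all blocked queries are safe, the replay outputs pairs $(j,p)$, meaning that it guesses $\mathrm{rank}(j)=p$.

- For scan, each executed write of a value $y$ to output cell $j$ gives the guess $(j,y+1)$.
- For filter, apply the executed writes and copies in lock-step order to a memory that starts with element $j$ in input cell $j$. Guess $(j,p)$ if output cell $p$ ends with element $j$.

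Only the first $\Delta n$ guesses are retained, which loses nothing with the true advice.

An index $j$ *scores* if $(j,\mathrm{rank}(j))$ is guessed and the segment of $j$ contains an index $i<j$ that is still hidden at the end. The *score* is the number of such $j$.

### 4.4 True Advice Gives a High Score

**Lemma 4.4.** *For a good input, with the scale from Lemma 4.3 and the true advice, the expected score over $I$ is at least $n/(200\Delta^2)$.*

*Proof.* For $i\in\Sigma$, let $P(i)$ be the set of indices other than $i$ that are queried in a medium task containing a query of $i$. Then $|P(i)|\le\Delta^2B$.

Order the steps by time, breaking ties in a fixed way. The *guard* of a step $a$ consists of the first $B+1$ steps of each thread that contains $a$ (all of its steps, if it has fewer). At most $\Delta$ threads contain $a$. For $j\in\Sigma$, let $Q(j)$ be the set of indices queried in the guards of the steps on the trail of $j$. Then $|Q(j)|\le2\Delta^3B$.

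Both sets are defined by the real execution and do not depend on $I$.

*Claim 1. If $i\in\Sigma\cap I$ and $I\cap P(i)=\emptyset$, then $i$ stays hidden.*

Suppose that a query $q$ of $i$ is blocked. Let $u\subseteq v\subseteq U$ be its fine, medium, and coarse tasks, and let $z$ be the last step of a twin of $u$. By Lemma 4.3(4), the time of $z$ is at least $\theta_U$.

The predecessors of $z$ in $U\setminus v$ also precede $q$ by $(*)$, so they have been executed. The only hidden index queried in $v$ is $i$. By Lemma 4.3(2), all of these queries lie in $u$, which is parallel to the twin. Hence $z$ is executed. Since $v$ has at most $B$ steps, $q$ is safe. This applies to every blocked query of $i$, so $i$ is never removed from $H$.

*Claim 2. If $j\in\Sigma$ and $I\cap Q(j)=\emptyset$, then $(j,\mathrm{rank}(j))$ is guessed.*

We first show that every step $a$ on the trail of $j$ is executed. Let $u\subseteq U$ be the fine and coarse tasks of $a$. If $a$ is not executed at the end, then some blocked query $q$ in $U$ precedes it. Let $v$ be a thread that makes $q$ safe. There are two cases.

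Suppose that $a\in v$. At most $B$ steps of $v$ are executed, so the first unexecuted step of $v$ is among its first $B+1$ steps. Its predecessors in $v$ are executed, and so are its predecessors in $U\setminus v$, because they precede $q$. It is therefore a blocked query in the guard of $a$. This contradicts $I\cap Q(j)=\emptyset$.

Suppose instead that $a\notin v$. All of $u$ lies in the guard of $a$, so $q\notin u$. Thus neither of $u$ and $v$ contains the other, and they are disjoint. Since $q$ precedes $a$, property $(*)$ implies that $v$ ends before $u$ starts. But $v$ has a step of time at least $\theta_U$, and $u$ starts no later than $\theta_U$. This is again a contradiction.

Hence the whole trail is executed, which proves the claim for scan. For filter, the value stored by each step of the trail is not overwritten in the real execution until the next step of the trail loads it. The same holds for the initial copy of the element, and the final copy is never overwritten. The replay applies a subset of the real writes and copies in the same order, so element $j$ again ends in cell $\mathrm{rank}(j)$.

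*Counting.* By convexity, the number of pairs $i<j$ in $\Sigma$ that share a segment is at least
$$\frac{|\Sigma|^2}{2m}-\frac n2\ge\frac{n\ell}{64\Delta^2}-\frac n2 .$$
At most $2\Delta^3Bn=2n\ell/\Delta^3$ of them have $i\in Q(j)$. Since $\Delta\ge10^4$, at least $n\ell/(100\Delta^2)$ pairs remain.

For a remaining pair, consider the event that $i\in I$ and $I$ avoids $P(i)\cup Q(j)$. Its probability is at least
$$\frac1\ell\left(1-\frac{3\Delta^3B}{\ell}\right)\ge\frac1{2\ell}.$$
By the two claims, $j$ scores in this event. The events for the same $j$ and different $i$ are disjoint, so summing over the pairs proves the lemma. ∎

### 4.5 Short Advice Gives a Low Score

**Lemma 4.5.** *Fix an even $s\le2L$ and a sample $I$. For uniformly random $x\in\{0,1\}^n$, the expectation of the maximum score over all advice strings in $\mathcal A_s$ is at most $7n/\Delta^4$.*

*Proof.* First fix an advice string. The replay is then a decision tree on $x$. Condition on the bits that it examines. This determines the guesses and the final hidden indices $h_1<\dots<h_r$, where $r\le m$. The hidden bits remain independent and uniform.

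Let $Y_t=x_{h_1}+\dots+x_{h_t}$. If $j>h_t$ lies in the segment of $h_t$, then $\mathrm{rank}(j)$ is $Y_t$ plus a known number. Each guess for $j$ is therefore correct for at most one value of $Y_t$. It follows that the score is $\sum_t g_t(Y_t)$, for fixed functions satisfying
$$0\le g_t\le\ell,\qquad \sum_t\sum_y g_t(y)\le\Delta n .$$

Split $1,\dots,r$ into consecutive groups of $R=\Delta^{14}$ indices, the last of which may be shorter. Since $m\ge n/\ell\ge\Delta^{34}$, the number $N$ of groups is at most $4n/(\ell R)$.

A sum of $d$ fair bits takes each value with probability at most $d^{-1/2}$. Thus, if $t$ is not among the first $\Delta^{10}$ indices of its group, then conditioned on the earlier groups, $Y_t$ takes each value with probability at most $\Delta^{-5}$. The expected contributions of the groups, each conditioned on the earlier groups, therefore always sum to at most
$$\Delta^{-5}\cdot\Delta n+N\Delta^{10}\ell\le5n/\Delta^4 .$$
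Each group contributes between $0$ and $R\ell$. By the Azuma–Hoeffding inequality,
$$\Pr\left[\text{score}>\frac{6n}{\Delta^4}\right]\le\exp\left(-\frac{2(n/\Delta^4)^2}{4nR\ell}\right)=\exp\left(-\frac{n}{2\Delta^{28}B}\right).$$

This holds for every outcome of the decision tree, so it holds without the conditioning. By (B) and a union bound, the probability that any advice string gives a score above $6n/\Delta^4$ is at most
$$\exp\left(-\frac{n}{4\Delta^{28}B}\right)\le\exp(-\Delta^{12}/4)\le\Delta^{-4},$$
where we used $n\ge\Delta^{40}B$. The score never exceeds $n$, and the lemma follows. ∎

*Proof of Theorem 4.1.* For each of the $L$ even scales, take the expectation over $x$ and $I$ of the maximum score over $\mathcal A_s$, and add these expectations. A quarter of the inputs are good, so the sum is at least $n/(800\Delta^2)$ by Lemma 4.4. By Lemma 4.5 it is at most $7Ln/\Delta^4\le7n/\Delta^3$. This gives $\Delta\le5600$, contradicting $\Delta\ge10^4$. Hence $L<48c$. Together with $W=\Omega(n)$ and $\log\Delta=O(\log D)$, this proves the theorem. ∎

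### 4.6 Consequences for PIP Algorithms

Substituting into Theorem 4.1, and using the bound of $2SD$ scratch writes for a heap of $S$ words, gives the following corollary.

**Corollary 4.6.** *Fix $\epsilon>0$, and consider algorithms without stack races for scan, or for stable filter on opaque elements.*

1. *Linear work with polylogarithmic span and stack space requires $n/\mathrm{polylog}(n)$ scratch writes.*
2. *Suppose that the stack space is polylogarithmic and that all scratch writes go to a heap of $O(n^{1-\epsilon})$ words. Then polylogarithmic span requires $\Omega(n\log n/\log\log n)$ work. For a constant $c\ge1$, work $cn$ requires span $n^{\Omega(\epsilon/c)}$.*
3. *For $\log n\le k\le n$, an algorithm with span and stack space $k^{O(1)}$ and $O(n^{1-\epsilon})$ scratch writes takes $\Omega(n\log n/\log k)$ work.*

Part 1 shows that the scan of [8] cannot avoid using the array as scratch memory. Part 3 matches the work of their $k$-way filter. The bounds also apply to stable partition of opaque elements, since it solves stable filter.

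## 5 Matching Algorithms

Let $\log^3n\le D\le n$, and let $k=\lfloor\gamma D/\log^2n\rfloor$ for a sufficiently small constant $\gamma>0$. Then $k=\Omega(\log n)$ and $\log k=\Theta(\log D)$.

### 5.1 Algorithms without Scratch Writes

**Scan.** A recursive call receives a range and the sum $p$ of everything before it. If the range has one cell, the call writes $p$ there. Otherwise, it splits the range into at most $k$ nearly equal chunks and computes their sums by parallel read-only reductions. It keeps these sums in its frame, computes their prefix sums sequentially, and recurses on the chunks in parallel. Each array cell is written once, after its last read.

**Filter.** We use the $k$-way filter of [8], with the chunk sizes kept on the stack. A call on one cell returns its flag. A larger call filters its chunks in parallel, records their counts, and shifts the kept part of each chunk into place, one chunk after another.

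To shift $t$ elements left by $d$, we copy them in parallel if $d\ge t$. Otherwise we rotate the $t+d<2t$ affected cells by three reversals. Either case takes $O(t+1)$ work and $O(\log n)$ span. Each flag is read once, before its element moves.

On $b$ cells, both algorithms have $O(1+\log_kb)$ levels, with $O(b)$ work per level. They have $O(k\log^2n)$ span, use $O(k\log n)$ words of stack, and make no scratch writes.

### 5.2 Using a Heap

Let $S=\max(1,\lfloor\gamma X/\log n\rfloor)$ and $b=\lceil n/S\rceil$. If $S=1$, we use the algorithms above. Otherwise we split the array into *rows* of $b$ cells. In both cases, running the algorithms above on all rows takes
$$O(n+n\log_kb)=O\left(n+\frac{n\log(n/(X+1))}{\log D}\right)$$
work. It remains to connect the rows using $O(n)$ work and $O(S\log n)$ scratch writes.

For scan, we first store the row sums in the heap and scan them there. We then call the algorithm of Section 5.1 on each row with its offset.

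For filter, we must close the gaps between the filtered rows in place. This is a monotone case of interval relocation, which Shibata [14] studies in general. We give a direct solution with low span.

**Conditional shift.** Given cells $e_1,\dots,e_r$ and a condition on $t$ that can be tested in constant time, we want to copy $e_{t+1}$ to $e_t$ simultaneously for all $t$ that satisfy the condition. Split the sequence at its middle index $t$. If $t$ satisfies the condition, save the content of $e_{t+1}$ in a temporary. Recurse on the two halves in parallel, and then copy the temporary, if any, to $e_t$. This is race-free. It takes $O(r)$ work and $O(\log n)$ span and stack space.

**Packing the rows.** Number rows and positions from zero. An incomplete last row is set aside and shifted into place at the end. Filter each full row, and compute in the heap the number $o_q$ of kept elements before row $q$.

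A kept element with destination $z$ belongs to *block* $\lfloor z/b\rfloor$ and *column* $z\bmod b$. Rotate row $q$ to the right by $o_q\bmod b$. Every kept element is now in its correct column. From $o_q$ and $o_{q+1}$, we can tell in constant time whether a cell of row $q$ holds a kept element, and to which block that element belongs.

Let the *home* $h(p)$ of block $p$ be the row holding the element with destination $pb$. The destinations in a row are at most $b$ consecutive integers. Hence $h$ is strictly increasing, $h(p)\ge p$, and row $h(p)$ holds kept elements only of blocks $p-1$ and $p$. We finish in three phases.

1. For all $p$ simultaneously, move the elements of block $p-1$ in row $h(p)$ to row $h(p-1)$. This is one conditional shift per column. A block has at most one element in each column, so each target cell either holds no kept element or holds one that is also moving.
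2. Copy the kept elements of the rows that are not homes to the homes of their blocks. The targets are distinct, and none holds an element that is still needed. Block $p$ now lies entirely in row $h(p)$.
3. For all $p$ simultaneously, copy row $h(p)$ to row $p$. The arcs $h(p)\to p$ with $h(p)>p$ form disjoint paths. By pointer jumping and a scan in the heap, list the rows so that each path is consecutive. The copying is then one conditional shift per column.

The columns are processed in parallel, so these moves take $O(n)$ work and $O(\log n)$ span. Pointer jumping, with two alternating tables to avoid races, takes $O(S\log n)$ work and $O(\log^2n)$ span. The heap has $O(S)$ words and receives $O(S\log n)$ writes. No array cell is read after it has been written. Taking $\gamma$ small enough gives the following theorem.

**Theorem 5.1.** *For $\log^3n\le D\le n$ and $0\le X<n$, there are deterministic race-free algorithms for scan and for stable filter on opaque elements that leave their output in the input array and take*
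$$O\left(n+\frac{n\log(n/(X+1))}{\log D}\right)$$
*work. They have span and stack space at most $D$, use at most $X$ words of heap, and make at most $X$ scratch writes. By Theorem 4.1, this work is optimal among algorithms without stack races that obey these bounds.*

**Logarithmic stack space.** Theorem 5.1 uses more stack than the strong PIP model allows. When the flags are in a separate read-only array, the filter of Section 5.1 can recount each chunk just before shifting it, instead of storing $k$ counts. This preserves its work and span and reduces its stack space to $O(\log n)$. With $k=\lceil\log n\rceil$, it is a strong PIP algorithm with no scratch writes and $O(n\log n/\log\log n)$ work, matching Corollary 4.6.

## 6 Conclusion

We determined the work of fork-join scan, and of stable filter on opaque elements, for algorithms without stack races. The bounds are tight for every number of scratch writes below $n$ when span and stack space share a bound $D$ between $\log^3n$ and $n$. In this model, linear work at polylogarithmic span and stack space requires nearly linearly many scratch writes, whether they go to a heap or to the input array.

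One gap remains when the stack has only $O(\log n)$ words. For scan with polylogarithmic span and no scratch writes, our lower bound is $\Omega(n\log n/\log\log n)$, while the algorithm of Section 5.1 with $k=2$ takes $O(n\log n)$ work. We also leave open whether races on the stack can reduce the work.

## References

[1] M. Ajtai. A non-linear time lower bound for Boolean branching programs. *Theory of Computing* 1, 2005.

[2] P. Beame, M. Saks, X. Sun, and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM* 50(2), 2003.

[3] G. Bilardi and F. P. Preparata. Size-time complexity of Boolean networks for prefix computations. *J. ACM* 36(2), 1989.

[4] G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun. Optimal parallel algorithms in the binary-forking model. *SPAA*, 2020.

[5] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2), 1982.

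[6] M. T. Goodrich, R. Jacob, and N. Sitchinava. Atomic power in forks: A super-logarithmic lower bound for implementing butterfly networks in the nonatomic binary fork-join model. *SODA*, 2021.

[7] M. T. Goodrich and V. Sridhar. Raiders of the lost log: Synchronous parallel in-place models and algorithms. arXiv:2606.15969.

[8] Y. Gu, O. Obeya, and J. Shun. Parallel in-place algorithms: Theory and practice. *APOCS*, 2021. arXiv:2103.01216.

[9] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* 258, 1964.

[10] C. Hutton and A. Melrod. Encoding schemes for parallel in-place algorithms. arXiv:2503.06999.

[11] W. Kuszmaul and A. Westover. In-place parallel-partition algorithms using exclusive-read-and-write memory. arXiv:2004.12532.

[12] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35(4), 2006.

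[13] M. Pătraşcu and E. Viola. Cell-probe lower bounds for succinct partial sums. *SODA*, 2010.

[14] N. Shibata. Compressed planning for in-place interval relocation: Unit write amplification and bounded-scratch parallelism. arXiv:2612.41375.

[15] M. Snir. Depth-size trade-offs for parallel prefix computation. *J. Algorithms* 7(2), 1986.
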